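# FINDING OPTIMAL GENE NETWORKS WITH A SINGLE RECURRENCE

Claude

*Autonomous unpublished manuscript*

When the score of a Bayesian network is a sum of local scores, an optimal network on $n$ genes can be found in $O(n\cdot 2^n)$ dynamic programming steps, each using at most one local score evaluation and $O(n)$ other operations. The proofs of this theorem known to us justify two recurrences, one for best parents and one for best orderings or sinks, and then assemble the network. We give a proof with one table, one recurrence and one short induction. It keeps all genes present and enlarges the set of genes allowed to act as parents. The last entry of the table is an optimal network.

## 1 Introduction

A common way to estimate a gene network is to score each gene together with its parents, and to look for an acyclic network of minimal total score. This problem is NP-hard [1]. Ott, Imoto and Miyano [6] proved that $O(n\cdot 2^n)$ dynamic programming steps suffice for $n$ genes. Their proof passes from networks to permutations and optimizes over the latter.

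Related algorithms were given by Koivisto and Sood [3] and by Singh and Moore [10]. The simplest proof we know is that of Silander and Myllymäki [9], of which a compact account appears in [7]. It first finds the best parents of every gene within every subset. It then finds the best sink of every subset, and finally traces back through both tables. The second stage can be read as a shortest path computation [12]. The first two stages can also share one pass over the subsets [2,5,6,7], but they remain two recurrences, each with its own justification.

We obtain a single recurrence by changing the subproblem. For a set $A$ of genes, we consider networks on *all* genes in which only members of $A$ may be parents. One observation then serves for both parent selection and acyclicity: if a solution does not use some $a\in A$ as a parent, it was already available for $A-\{a\}$.

Several ingredients have precedents. Networks with a common set of regulators were studied by Pe'er, Regev and Tanay [8]. Korhonen and Parviainen [4] optimize a core and a periphery separately when the vertex cover number is bounded. Combining solutions by taking the best one on each independent piece is the idea of partition crossover [11]. We have not found the proof below in the literature. It uses none of the cited results.

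Section 2 contains the algorithm and the complete proof. Section 3 gives an example and compares the proof with the earlier ones.

## 2 The Method

### 2.1 Preliminaries

Let $G$ be a set of $n\ge 1$ genes and let $s:G\times 2^G\to\mathbb R$ be an arbitrary function. A *network* $N$ assigns a parent set $N(g)\subseteq G$ to every gene $g$, and has an edge from each member of $N(g)$ to $g$. For $X\subseteq G$ we write

$$N(X)=\bigcup_{g\in X}N(g),\qquad score_X(N)=\sum_{g\in X}s(g,N(g)).$$

A network is *optimal* if it minimizes $score_G$ among all acyclic networks.

**Definition 1: Parts**
The *parts* of $A\subseteq G$ are the singletons $\{g\}$ with $g\notin A$ and, if it is nonempty, the set $A$ itself. •

The parts of $A$ partition $G$. For $a\in A$, each part of $A$ is a disjoint union of at most two parts of $A-\{a\}$.

**Definition 2: $K_A$**
$K_A$ is the acyclic network in which genes outside $A$ have parent set $A$ and genes in $A$ have no parents. •

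### 2.2 The Algorithm

The algorithm builds one network $N_A$ for each $A\subseteq G$, in order of increasing $|A|$, and returns $N_G$. The *candidates* for $A$ are $K_A$ and the networks $N_{A-\{a\}}$ with $a\in A$. There is one rule.

> **Step $(A,X)$, for each part $X$ of $A$:** Choose a candidate with minimal $score_X$, and copy its parent sets for the genes of $X$ into $N_A$.

### 2.3 Correctness and Time Complexity

**Lemma 1**

Let $A\subseteq G$.

(i) $N_A$ is acyclic and has all its parents in $A$.

(ii) If $X$ is a part of $A$ and $M$ is an acyclic network with $M(X)\subseteq A$, then $score_X(N_A)\le score_X(M)$.

**Proof.** We use induction on $|A|$. For $A=\emptyset$ the argument makes no use of the hypothesis.

(i) Every candidate is acyclic and has its parents in $A$. So $N_A$ has its parents in $A$, and any cycle of $N_A$ lies within $A$. There $N_A$ coincides with a single candidate, so it has no cycle.

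(ii) It suffices to find a candidate that scores at most $score_X(M)$ on $X$. If $M(X)$ omits some $a\in A$, then $N_{A-\{a\}}$ is one: add up the hypothesis over the parts of $A-\{a\}$ that form $X$. Otherwise $M(X)=A$. Then $X\ne A$, since a nonempty set in which every gene has a child contains a cycle. So $X=\{g\}$ with $g\notin A$ and $M(g)=A$, and $K_A$ is such a candidate. △

We count steps in the sense of [6]: a *dynamic programming step* makes at most one evaluation of $s$ and $O(n)$ other operations. These are lookups, additions, comparisons and operations on a subset of $G$.

**Theorem 1** (Ott, Imoto and Miyano [6])

For every $s$, an optimal network can be found in $O(n\cdot 2^n)$ dynamic programming steps.

**Proof.** Lemma 1 with $X=A=G$ shows that $N_G$ is optimal. There are $2^n$ sets $A$, each with at most $n$ parts, so the rule is applied at most $n\cdot2^n$ times.

Store each $N_A$ with its scores on the parts of $A$. The score of $N_{A-\{a\}}$ on $X$ is then a sum of at most two stored numbers. The score of $K_A$ on $X$ is either one new value $s(g,A)$ or a sum of values $s(g,\emptyset)$ stored with $N_\emptyset$. An application of the rule compares at most $n+1$ candidates and copies at most $n$ parent sets, so it is one step. △

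The two constrained versions in [6] follow by discarding candidates.

**Corollary 1**

Fix $m\in\mathbb N$. Among acyclic networks with at most $m$ parents per gene, one of minimal score can be found in $O(n\cdot2^n)$ steps, with $O(n^{m+1})$ evaluations of $s$.

**Proof.** Discard $K_A$ whenever $|A|>m$. By induction, every $N_A$ satisfies the constraint. The proof of Lemma 1(ii) needs $K_A$ only when $M(g)=A$, so it remains valid for every $M$ satisfying the constraint. Only the values $s(g,A)$ with $|A|\le m$ are evaluated. △

**Corollary 2**

Fix $m\in\mathbb N$, and let sets $C_g\subseteq G$ with $|C_g|\le m$ be given. Among acyclic networks in which the parents of each gene $g$ lie in $C_g$, one of minimal score can be found in $O(2^n)$ steps.

**Proof.** For a part $\{g\}$ with $g\notin A$ and $A\not\subseteq C_g$, pick one $a\in A-C_g$ and keep only the candidate $N_{A-\{a\}}$. By induction, every $N_A$ satisfies the constraint. If $M$ satisfies it too, then $M(g)$ omits this $a$, so the proof of Lemma 1(ii) remains valid for $M$.

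Suppose $|A|>m$. Any $m+1$ fixed elements of $A$ include a suitable $a$ for every $g$, so each part outside $A$ takes constant time. The whole of $N_A$ is then computed in $O(n)$ operations with no evaluation of $s$, which is one step. The sets with $|A|\le m$ contribute $O(n^{m+1})=O(2^n)$ further steps. △

## 3 Results

### 3.1 Application to Three Genes

Let $G=\{1,2,3\}$ and $s(g,\emptyset)=0$ for all $g$. Put $s(2,\{1\})=-2$, $s(3,\{2\})=-3$ and $s(1,\{3\})=-1$, and let all other values be $1$. The individually best parents form a cycle. The algorithm produces the following table.

| $A$ | edges of $N_A$ | $score_G(N_A)$ |
|---|---|---|
| $\emptyset$ | none | $0$ |
| $\{1\}$ | $1\to2$ | $-2$ |
| $\{2\}$ | $2\to3$ | $-3$ |
| $\{3\}$ | $3\to1$ | $-1$ |
| $\{1,2\}$ | $1\to2\to3$ | $-5$ |
| $\{1,3\}$ | $3\to1\to2$ | $-3$ |
| $\{2,3\}$ | $2\to3\to1$ | $-4$ |
| $G$ | $1\to2\to3$ | $-5$ |

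For instance, $N_{\{1,2\}}$ takes its part $\{1,2\}$ from $N_{\{1\}}$ and its part $\{3\}$ from $N_{\{2\}}$.

### 3.2 Simplifications and Limitations

In its shortest form [7,9], the earlier proof introduces the best score $F(g,A)$ of $g$ with parents in $A$ and the best score $S(A)$ of an acyclic network on $A$. For nonempty $A$ it establishes

$$F(g,A)=\min\Big\{s(g,A),\ \min_{a\in A}F(g,A-\{a\})\Big\},\tag{1}$$

$$S(A)=\min_{a\in A}\Big(S(A-\{a\})+F(a,A-\{a\})\Big).\tag{2}$$

It needs a case distinction for (1), the removal of a sink for one inequality in (2), the attachment of a sink for the other, and the recovery of a network from the minimizers.

The present proof is simpler in three respects.

1. **One optimality argument replaces two.** A parent set that is smaller than $A$ and a network on $A$ that has a sink are the same case of Lemma 1(ii), since both leave some $a\in A$ unused.
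2. **No orderings or subnetworks occur.** Every network has the vertex set $G$, so no gene is removed or attached. Neither $F$ nor $S$ has to be defined, and no initial values have to be set.
3. **No reconstruction is needed.** The induction is about the networks themselves, and $N_G$ is the answer.

The earlier proof is already short, and our gain is in the argument only. By Lemma 1, the scores of $N_A$ on its parts are exactly $S(A)$ and the values $F(g,A)$ with $g\notin A$, so the same numbers are computed. The cost is also the same as in [6,7,9]: $n\cdot2^{n-1}$ evaluations of $s$ and $O(n^2\cdot2^n)$ other operations.

## 4 Conclusion

We have proved the theorem of Ott, Imoto and Miyano, for arbitrary local scores, by one induction on the set of permitted parents. The proof rests on a single copying rule, and the versions with a bounded number of parents or with bounded sets of preselected parents follow by restricting that rule. Since $N_A$ depends only on the networks for sets of size $|A|-1$ and on the values of $s$, older networks can be dropped once the $n$ values $s(g,\emptyset)$ have been saved.
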